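# Bell Paths and the Weak Closures of Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain graph may be read under the Markov property of Lauritzen, Wermuth, and Frydenberg (LWF) or under that of Andersson, Madigan, and Perlman (AMP). When the two differ, neither implies the other. We ask how much of this difference a sample can reveal if the variables are continuous and no parametric or smoothness assumption is made. This amounts to comparing the weak closures of the models on the unit cube.

Every LWF model has the same closure as the model of an acyclic directed graph (ADG), and this closure contains the AMP model of the same chain graph. Hence no test of the LWF property has power above its size against any AMP density. Our main theorem states that an AMP model has the closure of an ADG model if and only if its graph avoids a configuration that we call a *Bell path*. If a Bell path is present, no ADG or LWF model has the same closure, even with hidden variables. We also show that the AMP closure determines every undirected edge once each variable is given its own instrument, and that for one six-vertex graph the positive densities are not weakly dense in the AMP model.

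## 1 INTRODUCTION

Chain graphs describe systems in which some dependences are directed and others symmetric. Lauritzen and Wermuth (1989) and Frydenberg (1990) gave them one Markov interpretation, and Andersson, Madigan, and Perlman (1996) proposed a second. Theorem 4.2 of the latter paper shows that the two agree unless the graph has an induced subgraph $a\to c - b$, in which case each model contains distributions excluded by the other. That paper also offers several reasons for regarding the AMP property as the closer relative of the ADG property. Andersson *et al* (2001) and Sonntag and Peña (2015) later studied when a model of one kind is exactly a model of another.

For continuous variables, unequal models need not be distinguishable. Shah and Peters (2020) proved that no test of a single conditional independence, given a continuous variable, has power above its size against any density. Boeken *et al* (2026) proved that such a hypothesis is weakly dense on general sample spaces. A graphical model imposes many independences at once, and some of their consequences do survive weak limits. The question is which ones.

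As an illustration, consider the chain graph
$$G_0:\qquad 1\to 3 - 4\leftarrow 2 .$$
Its LWF property is
$$1\perp\!\!\!\perp 2,\qquad 1\perp\!\!\!\perp 4\mid 2,3,\qquad 2\perp\!\!\!\perp 3\mid 1,4, \tag{1}$$
and its AMP property is
$$1\perp\!\!\!\perp (2,4),\qquad 2\perp\!\!\!\perp (1,3). \tag{2}$$
We shall see that every distribution on the unit cube with $1\perp\!\!\!\perp 2$ is a weak limit of distributions satisfying (1), while (2) is preserved under weak limits. Thus data can refute (2) in favor of (1), but data from a density cannot refute (1) in favor of (2). The conditions (2) are also the no-signalling conditions of a Bell experiment with settings $1,2$ and outcomes $3,4$. They admit the distribution of Popescu and Rohrlich (1994), which cannot be produced by a hidden common cause of $3$ and $4$ (Bell (1964), Clauser *et al* (1969)).

This paper determines how far these observations extend. Section 2 introduces Bell paths. In Section 3 the closure of every LWF model is found. Theorem 4.1 shows that one of the two non-inclusions of Andersson *et al* (1996) disappears under closure for *every* chain graph, and identifies the graphs for which the other persists. Theorem 4.2, the main result, shows that Bell paths are the only obstruction to replacing an AMP model, up to closure, by an ADG model, and that hidden variables never remove the obstruction. In this nonparametric sense it is the LWF property that stays close to ADGs. Theorems 4.3 and 4.4 show that undirected edges and positivity can both have testable consequences under the AMP property. Proofs are collected in the Appendix.

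Several tools come from elsewhere. Hiding information in the low-order digits of a variable is the device of Shah and Peters (2020). The source models of Section 3 are the classical correlation scenarios of Fritz (2012); see also Evans (2016). Fritz (2012) also introduced the use of perfect correlations to embed a Bell experiment in a larger network. Fritz (2016) studied ADG models observed through functions of their coordinates, showing that they depend only on the ancestral order and can be approximated with finite hidden variables. The closest earlier graphical criteria are those of Andersson *et al* (2001), for exact equivalence of AMP models with LWF or ADG models, and of Evans (2023), who used Bell inequalities to characterize the hidden-variable ADG models that equal ordinary ADG models. We know of no earlier treatment of the weak closures of chain graph models.

All closures below are taken on the unit cube. The results make no claim about normal models or about fixed finite state spaces.

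## 2 GRAPH-THEORETIC TERMINOLOGY

We follow the notation of Andersson *et al* (1996). A *chain graph* $G$ on a finite set $V$ has lines $u-v$ and arrows $u\to v$, and no semi-directed cycle. Its *chain components* $\tau\in\mathcal T$ are the connected components that remain when the arrows are deleted. They are the vertices of an ADG $\mathcal D$, whose arrows are induced by those of $G$. A component $\rho$ is *initial* if $\mathrm{pa}(\rho)=\emptyset$.

Write $u\ll v$ if $v$ can be reached from $u$ by following arrows forward, and $u\le v$ if lines may also be used. Both relations include $u=v$. For $A\subseteq V$ put
$$\mathrm{An}(A):=\{v\mid v\ll a\text{ for some }a\in A\},$$
$$\mathrm{De}(A):=\{v\mid a\ll v\text{ for some }a\in A\},\qquad \mathrm{Po}(A):=\{v\mid a\le v\text{ for some }a\in A\}.$$
Each of these sets contains $A$. The set $A$ is *ancestral* if $\mathrm{An}(A)=A$.

Two coverings of $V$ will be needed:
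$$\mathcal K_{\rm LWF}(G):=\{\mathrm{Po}(\rho)\mid \rho\text{ initial}\},$$
$$\mathcal K_{\rm AMP}(G):=\text{the inclusion-maximal members of }\{\mathrm{De}(\tau)\mid\tau\in\mathcal T\}.$$
The members of $\mathcal K_{\rm AMP}(G)$ are called the *cones* of $G$. Let $F(v)$ be the set of cones containing $v$. Then $u\to v$ implies $F(u)\subseteq F(v)$.

**Definition 2.1.** (Bell path.) An undirected path $v_0-v_1-\cdots-v_\ell$, $\ell\geq1$, is a *Bell path* if there are cones $K,L$ such that
$$v_0\in K\setminus L,\qquad v_1,\dots,v_{\ell-1}\in K\cap L,\qquad v_\ell\in L\setminus K .$$

The pattern resembles the two-parent biflag of Andersson *et al* (2001), with cones in place of sets of children. Since there are at most $|V|$ cones, it can be detected in polynomial time.

The cones of $G_0$ are $\{1,3\}$, $\{2,4\}$, and $\{3,4\}$, so $3-4$ is a Bell path. If the line $1-2$ is added, $V$ becomes the only cone and the Bell path disappears. The graph
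$$G_1:\qquad 1\to3\leftarrow2,\qquad 1\to4,\quad 3\to5,\quad 2\to6,\qquad 4-5-6$$
has cones $\{1,3,4,5\}$, $\{2,3,5,6\}$, and $\{4,5,6\}$, and the Bell path $4-5-6$.

**Lemma 2.1.** *$G$ has no Bell path iff every nonempty connected subset $T$ of a chain component has a least vertex, that is, a vertex $v\in T$ with $F(v)\subseteq F(w)$ for all $w\in T$.*

## 3 THE WEAK CLOSURE OF AN LWF MODEL

Let $\mathbf X:=[0,1)^V$. A *conditional independence (CI) model* $\mathcal P$ is the set of all distributions on $\mathbf X$ that satisfy a given list of statements $A\perp\!\!\!\perp B\mid S$. Let $\mathcal P^0$ consist of its members that have a Lebesgue density, and $\mathcal P^+$ of those that have a positive one. A bar denotes closure in the weak topology.

**Definition 3.1.** (Weak equivalence.) Two sets of distributions on $\mathbf X$ are *weakly equivalent* if they have the same closure.

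The following adaptation of the argument of Shah and Peters (2020) gives the closure its statistical meaning.

**Proposition 3.1.** *Let $\mathcal H$ be $\mathcal P$, $\mathcal P^0$, or $\mathcal P^+$ for a CI model $\mathcal P$, and let $Q$ have a Lebesgue density.*

*(i) If $Q\in\overline{\mathcal H}$, then for every $n$ and every test $\phi:\mathbf X^n\to[0,1]$,*
$$\mathrm E_{Q^n}\phi\le\sup_{P\in\mathcal H}\mathrm E_{P^n}\phi .$$

*(ii) If $Q\notin\overline{\mathcal H}$, there are tests of $\mathcal H$ whose size tends to $0$ and whose power at $Q$ tends to $1$.*

Andersson *et al* (1996) describe both Markov properties by means of the following conditions, imposed for all $\tau\in\mathcal T$ and $\sigma\subseteq\tau$. Here $\mathrm{nd}$ denotes nondescendants, and a set of components is identified with its union.

(a) $\tau\perp\!\!\!\perp \mathrm{nd}_{\mathcal D}(\tau)\setminus\mathrm{pa}_{\mathcal D}(\tau)\mid\mathrm{pa}_{\mathcal D}(\tau)$;

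(b) $\sigma\perp\!\!\!\perp \mathrm{pa}_{\mathcal D}(\tau)\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)\cup(\tau\setminus\sigma)$;

(b\*) $\sigma\perp\!\!\!\perp \mathrm{pa}_{\mathcal D}(\tau)\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)$;

(c) $A\perp\!\!\!\perp B\mid S\cup\mathrm{pa}_{\mathcal D}(\tau)$ whenever $S$ separates $A$ from $B$ in $G_\tau$.

Let $\mathcal P_{\rm LWF}(G)$ and $\mathcal P_{\rm AMP}(G)$ be the CI models given by the two global Markov properties. We use them through two results of that paper:

- The LWF global property implies (a), (b), (c). The converse holds under the intersection condition CI5, hence for positive mass functions (their Theorem 3.1).
- The AMP global property is equivalent to (a), (b\*), (c) (their Theorem 4.1).

For an ADG $D$ the two models coincide and are written $\mathcal P(D)$. Let $\mathcal P_{\rm a}(G)$ be the CI model given by (a) alone.

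**Definition 3.2.** (Source model.) For a covering $\mathcal K$ of $V$, let $\mathcal S(\mathcal K)$ be the set of distributions on $\mathbf X$ of the vectors
$$X_v=f_v(U_K\mid K\in\mathcal K,\ K\ni v),\qquad v\in V,$$
where the $f_v$ are measurable and the *sources* $U_K$ are independent and uniform on $[0,1)$.

Sources with values in other standard Borel spaces give the same set. Sources can therefore be merged, so $\mathcal S(\mathcal K)\subseteq\mathcal S(\mathcal K')$ whenever each member of $\mathcal K$ lies in a member of $\mathcal K'$.

**Theorem 3.1.** *(i) For every chain graph $G$,*
$$\overline{\mathcal P^+_{\rm LWF}(G)}=\overline{\mathcal P_{\rm LWF}(G)}=\overline{\mathcal P_{\rm a}(G)}=\overline{\mathcal S(\mathcal K_{\rm LWF}(G))}.$$

*(ii) The LWF models of chain graphs $G,H$ on $V$ are weakly equivalent iff $\mathcal K_{\rm LWF}(G)=\mathcal K_{\rm LWF}(H)$.*

*(iii) Every LWF model is weakly equivalent to the model of an ADG on $V$.*

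Thus, once (a) is assumed, conditions (b) and (c) and positivity together add nothing that can be tested against a density.

## 4 THE WEAK CLOSURE OF AN AMP MODEL

We first compare the two readings of a single graph.

**Theorem 4.1.** *(i) For every chain graph $G$,*
$$\overline{\mathcal S(\mathcal K_{\rm AMP}(G))}\subseteq\overline{\mathcal P^+_{\rm AMP}(G)}\subseteq\overline{\mathcal P_{\rm AMP}(G)}\subseteq\overline{\mathcal P^+_{\rm LWF}(G)}. \tag{3}$$

*(ii) $\mathcal P_{\rm AMP}(G)$ and $\mathcal P_{\rm LWF}(G)$ are weakly equivalent iff $\mathrm{De}(\rho)=\mathrm{Po}(\rho)$ for every initial component $\rho$.*

By Proposition 3.1, no test of the LWF property has power above its size against an AMP density for the same graph. This remains so if the size is controlled only over positive densities.

When the criterion in (ii) fails, the AMP model may still be matched by a different graph, perhaps with hidden variables. The next theorem says exactly when.

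**Theorem 4.2.** *For a chain graph $G$ on $V$ the following are equivalent:*

*(i) $G$ has no Bell path;*

*(ii) $\mathcal P_{\rm AMP}(G)$ is a weakly dense subset of $\mathcal P(D)$ for some ADG $D$ on $V$;*

*(iii) $\mathcal P_{\rm AMP}(G)$ is weakly equivalent to $\mathcal P_{\rm LWF}(H)$ for some chain graph $H$ on $V$;*

*(iv) $\mathcal P_{\rm AMP}(G)$ is weakly equivalent to the set of $V$-marginals of $\mathcal P_{\rm LWF}(H)$ for some chain graph $H$ on a finite superset of $V$.*

*If these conditions hold, the first three sets in (3) are equal. If they fail, (iv) also fails with $\mathcal P^0_{\rm AMP}(G)$ in place of $\mathcal P_{\rm AMP}(G)$. If some Bell path is a single line, (iv) fails with $\mathcal P^+_{\rm AMP}(G)$ as well.*

In a complete chain component, the endpoints of a Bell path form a Bell path themselves. For graphs with complete components, the criterion therefore applies unchanged to positive densities.

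**Remark 4.1.** Peña (2013) represents the *list of independences* of any AMP chain graph by an ADG with deterministic, hidden, and selection variables. Theorem 4.2 concerns the set of distributions and allows no selection, so the two results do not conflict.

Condition (c) has no effect on the closure of an LWF model, but it can affect that of an AMP model. Let $G^*$ be obtained from $G$ by adding, for each $v\in V$, a new vertex $v'$ and the arrow $v'\to v$. The variable $v'$ may be viewed as a randomized instrument for $v$.

**Theorem 4.3.** *Let $G$ and $H$ be chain graphs on $V$.*

*(i) The LWF models of $G^*$ and $H^*$ are weakly equivalent iff $G$ and $H$ have the same relation $\le$.*

*(ii) The AMP models of $G^*$ and $H^*$ are weakly equivalent iff $G$ and $H$ have the same relation $\ll$ and the same lines.*

For example, let $G$ range over the connected undirected graphs on $V$. The graphs $G^*$ all have the same LWF closure, whereas their AMP closures are pairwise distinct. Each missing line is revealed by a Bell inequality, namely (5) below.

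Andersson *et al* (1996) established their equivalence theorem for the AMP property without any positivity assumption. This generality cannot be recovered from the positive case by taking weak limits.

**Theorem 4.4.** *For the six-vertex graph $G_1$ of Section 2,*
$$\overline{\mathcal P^+_{\rm AMP}(G_1)}=\overline{\mathcal S(\mathcal K_{\rm AMP}(G_1))}\subsetneq\overline{\mathcal P^0_{\rm AMP}(G_1)}.$$
*Hence some AMP density for $G_1$ is not a weak limit of positive AMP densities.*

**Remark 4.2.** On fixed finite state spaces, the undirected four-cycle has Markov distributions that are not limits of positive ones (see Geiger *et al* (2006)). By Theorem 3.1 this phenomenon vanishes on the cube for all LWF models. In Theorem 4.4 it occurs on the cube, although every chain component is a path or a single vertex.

## 5 CONCLUDING REMARKS

On the unit cube, LWF chain graphs produce no weak closures beyond those of ADGs. AMP chain graphs produce new ones precisely when they contain a Bell path. The difference lies in condition (b\*). Under (b), a vertex may carry a copy of everything known to its neighbors, so information passes freely along lines. Under (b\*) it cannot, yet a line can still create dependence that no hidden common cause explains.

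Two questions are left open. First, we have classified AMP models up to weak equivalence for graphs without Bell paths, where the cones form a complete invariant by Theorem 4.2 and Lemma A.3, and for graphs of the form $G^*$. We have not done so for all graphs. Second, for positive densities we do not know the analogue of Theorem 4.2 when every Bell path has length at least two. Theorem 4.4 shows that the criterion must change there.

## APPENDIX: PROOFS

All random variables take values in standard Borel spaces. We use the following facts without comment.

- Conditional independences are unaffected by one-to-one measurable maps of the individual coordinates.
- They are retained when independent random vectors that satisfy them are joined coordinate by coordinate.
- A variable with a prescribed conditional distribution can be generated from the conditioning variables and a fresh uniform variable.

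Number the chain components $\tau_1,\dots,\tau_J$ so that arrows point forward, and call $V_k:=\tau_1\cup\dots\cup\tau_{k-1}$ the *past* of $\tau_k$. The local and ordered Markov properties of an ADG are equivalent (Lauritzen *et al* (1990)). Hence (a) says that the conditional distribution of $\tau_k$ given $V_k$ depends only on $\mathrm{pa}_{\mathcal D}(\tau_k)$. The AMP property is therefore equivalent to the following two conditions for all $k$:

(A1) $\sigma\perp\!\!\!\perp V_k\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)$ for all $\sigma\subseteq\tau_k$;

(A2) $A\perp\!\!\!\perp B\mid S\cup V_k$ whenever $S$ separates $A$ from $B$ in $G_{\tau_k}$.

### A.1 Recoding and testing

**Proof of Proposition 3.1.** (i) Let $\gamma$ be the size of $\phi$. For a distribution $P$, let $P^{[d]}$ give the same mass as $P$ to each half-open grid cube of side $1/d$, and be uniform within each cube.

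Let $Y\sim P\in\mathcal H$. Let the $\xi_v$ be uniform on $\{0,\dots,m-1\}$, independent of each other and of $Y$. For an array $\theta=(\theta_{v,j})$ of numbers in $[0,1)$, put
$$X_v:=\frac1d\Big(\lfloor dY_v\rfloor+\frac{\xi_v+\{dY_v+\theta_{v,\xi_v}\}}{m}\Big),$$
where braces denote the fractional part. The map $(Y_v,\xi_v)\mapsto X_v$ is a measurable bijection onto $[0,1)$ that carries the uniform measure to the uniform measure. So the distribution $P_\theta$ of $X$ belongs to $\mathcal H$.

Now choose the entries of $\theta$ independently and uniformly, and draw $n$ observations from $P_\theta$. Except with probability at most $|V|n^2/m$, the $n$ values of $\xi_v$ are distinct for each $v$. Given the $Y$'s and any such values of the $\xi$'s, all the fractional parts are independent and uniform. Had they been fresh uniform variables in every case, the sample would have come from $P^{[d]}$. Averaging over $\theta$ and letting $m\to\infty$ gives
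$$\mathrm E_{(P^{[d]})^n}\phi\le\gamma .$$

Take $P_j\in\mathcal H$ with $P_j\to Q$ weakly. Since $Q$ has a density, $P_j^{[d]}\to Q^{[d]}$ in total variation for each $d$, and $Q^{[d]}\to Q$ in total variation as $d\to\infty$. Thus $\mathrm E_{Q^n}\phi\le\gamma$.

(ii) There are finitely many bounded continuous functions $h_i$ and a $\delta>0$ such that $\max_i|\mathrm E_Ph_i-\mathrm E_Qh_i|\ge\delta$ for all $P\in\mathcal H$. Reject when each sample mean of $h_i$ is within $\delta/2$ of $\mathrm E_Qh_i$, and apply Chebyshev's inequality. ∎

**Lemma A.1.** *Let $Y=(Y_v)$ satisfy the statements defining a CI model $\mathcal P$, and let $Q$ be the distribution on $\mathbf X$ of $(f_v(Y_v)\mid v\in V)$, with the $f_v$ measurable. Then $Q\in\overline{\mathcal P}$. If $Y$ takes values in a finite product set, then $Q\in\overline{\mathcal P^0}$. If its mass function is also positive on that set, then $Q\in\overline{\mathcal P^+}$.*

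**Proof.** Let $e_v$ be a measurable injection of the state space of $Y_v$ into $[0,1)$. Then $(\lfloor df_v(Y_v)\rfloor+e_v(Y_v))/d$ is a one-to-one function of $Y_v$ lying within $1/d$ of $f_v(Y_v)$. This proves the first assertion.

Suppose $Y$ is finite-valued, with mass function $p$. For each $v$ choose densities $g_{v,y}$ on $[0,1)$ whose positivity sets partition $[0,1)$ as $y$ varies, and such that $g_{v,y}$ puts mass at least $1-\epsilon$ within $\epsilon$ of $f_v(y)$. Given $Y$, draw the $X_v$ independently from $g_{v,Y_v}$. Each $X_A$ has density
$$p_A(y_A)\prod_{v\in A}g_{v,y_v}(x_v),$$
where $y_v$ is the index whose positivity set contains $x_v$. So $X$ inherits every conditional independence of $Y$, and its density is positive if $p$ is. Let $\epsilon\to0$. ∎

### A.2 Source models

**Lemma A.2.** *$\mathcal S(\mathcal K_{\rm LWF}(G))\subseteq\overline{\mathcal P^+_{\rm LWF}(G)}$ and $\mathcal S(\mathcal K_{\rm AMP}(G))\subseteq\overline{\mathcal P^+_{\rm AMP}(G)}$.*

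**Proof.** Approximating each $f_v$ in $L^1$ by its averages over a fine grid, we may assume that the sources are uniform on a common finite set.

Given a rooted tree on a set $K$, define a *noisy copy field* $(Z_{v,K}\mid v\in K)$ on this finite set as follows. The root is uniform. Each other vertex copies its predecessor in the tree with probability $1-\epsilon$, and otherwise takes a fresh uniform value. Vertices outside $K$ have one-point state spaces. The mass function is positive, and as $\epsilon\to0$ the field converges in distribution to a single uniform value shared by $K$.

For $K=\mathrm{Po}(\rho)$, form the tree from a spanning tree of each component in $K$, together with one arrow from $K$ into each such component other than $\rho$. Root it in $\rho$. The conditional mass function of a component given its past is a product of factors attached to its lines and to the chosen arrow. So (a), (b), (c) hold, and by positivity the field is LWF global Markov.

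For a cone $K=\mathrm{De}(\kappa)$, form the tree from a spanning tree of the component $\kappa$, together with one arrow from $K$ into each *vertex* of $K\setminus\kappa$. Root it in $\kappa$. On $\kappa$ the field is independent of the past and Markov for the spanning tree. In any other component the coordinates are independent given the past, and each depends on at most one of its own parents. So (A1) and (A2) hold.

In either case take independent fields for the members $K$ of the covering, and put $Y_v:=(Z_{v,K}\mid K\ni v)$. Apply Lemma A.1 to $(f_v(Y_v))$ and let $\epsilon\to0$. ∎

For $\emptyset\ne W\subseteq V$, let $C_W$ be the distribution under which the $X_w$, $w\in W$, all equal one variable uniform on $\{0,1/2\}$, while the other coordinates are $0$. The next proof is a martingale form of the covariance constraints of Kela *et al* (2020) and Beigi and Renou (2022). For three variables, compare Henson *et al* (2014).

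**Lemma A.3.** *(i) $C_W\in\overline{\mathcal P_{\rm AMP}(G)}$ iff $W$ lies in a cone of $G$. The same holds for $\mathcal P^0_{\rm AMP}(G)$ and $\mathcal P^+_{\rm AMP}(G)$.*

*(ii) $C_W\in\overline{\mathcal S(\mathcal K)}$ iff $W$ lies in a member of $\mathcal K$.*

**Proof.** Sufficiency is clear in (ii), and in (i) it follows from Lemma A.2.

Let $X$ be AMP Markov, let $w\in V$, and put $A:=\mathrm{An}(w)$. We claim that $\mathrm E[X_w\mid X_{V_k}]$ is a function of $X_{A\cap V_k}$. This is trivial for $k=J+1$. It passes from $k+1$ to $k$ by (A1) with $\sigma=A\cap\tau_k$, since $\mathrm{pa}(\sigma)\subseteq A\cap V_k$.

Write $\Delta_kZ:=\mathrm E[Z\mid X_{V_{k+1}}]-\mathrm E[Z\mid X_{V_k}]$. By the claim, $\Delta_kX_w=0$ whenever $w\notin\mathrm{De}(\tau_k)$.

Suppose $W$ lies in no cone. Fix $u\in W$, and for each $k$ choose $w_k\in W\setminus\mathrm{De}(\tau_k)$. By orthogonality of martingale increments,
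$$\mathrm{var}(X_u)=\sum_k\|\Delta_k(X_u-X_{w_k})\|_2^2\le\sum_{w\in W}\mathrm E(X_u-X_w)^2. \tag{4}$$
The inequality between the outer terms is preserved under weak limits, and $C_W$ violates it. This proves (i).

For (ii), apply (4) to the ADG on $V\cup\mathcal K$ with arrows $K\to v$ for $v\in K$. The sources and $X$ are jointly Markov for this ADG. ∎

**Proof of Theorem 3.1.** (i) Under (a), each $X_\tau$ can be generated from $X_{\mathrm{pa}_{\mathcal D}(\tau)}$ and a fresh uniform variable $\xi_\tau$. Then $X_v$ is a function of those $\xi_\tau$ for which $v\in\mathrm{Po}(\tau)$. Each $\mathrm{Po}(\tau)$ lies in $\mathrm{Po}(\rho)$ for some initial $\rho$. Hence
$$\mathcal P^+_{\rm LWF}(G)\subseteq\mathcal P_{\rm LWF}(G)\subseteq\mathcal P_{\rm a}(G)\subseteq\mathcal S(\mathcal K_{\rm LWF}(G)),$$
and Lemma A.2 completes the proof.

(ii) An initial component $\rho$ meets no member of $\mathcal K_{\rm LWF}(G)$ other than $\mathrm{Po}(\rho)$, so the members are pairwise incomparable. By Lemma A.3(ii) they are the maximal sets $W$ for which $C_W$ lies in the closure.

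(iii) Choose one vertex in each initial $\rho$, and draw arrows from it to all other vertices of $\mathrm{Po}(\rho)$. The resulting ADG has the same covering $\mathcal K_{\rm LWF}$ as $G$. ∎

**Proof of Theorem 4.1.** Part (i) follows from Lemma A.2, Theorem 3.1(i), and the inclusion $\mathcal P_{\rm AMP}(G)\subseteq\mathcal P_{\rm a}(G)$.

If the criterion in (ii) holds, each member of $\mathcal K_{\rm LWF}(G)$ lies in a cone, so the two ends of (3) coincide. Otherwise take an initial $\rho$, a vertex $u\in\rho$, and a vertex $v\in\mathrm{Po}(\rho)\setminus\mathrm{De}(\rho)$. The only set $\mathrm{De}(\tau)$ containing $u$ is $\mathrm{De}(\rho)$. By Lemma A.3, $C_{\{u,v\}}$ belongs to the LWF closure but not to the AMP closure. ∎

### A.3 Bell paths

**Proof of Lemma 2.1.** Every vertex of a Bell path lies in $K$ or $L$, and neither cone contains the whole path. So the path has no least vertex.

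Conversely, suppose that a connected set $T$ has no least vertex. Then each vertex of $T$ lies in a cone that does not contain $T$. Among all cones $K\not\supseteq T$ and all connected components $C$ of $K\cap T$, choose a pair with $|C|$ largest.

Since $T$ is connected and $C\neq T$, some $b\in T\setminus C$ is adjacent to $C$. Then $b\notin K$. Choose a cone $L\not\supseteq T$ containing $b$. By maximality, the connected set $C\cup\{b\}$ is not contained in $L$, so $C\setminus L\ne\emptyset$. A shortest path within $C\cup\{b\}$ from $C\setminus L$ to $b$ is a Bell path. ∎

The next lemma is the inequality of Clauser *et al* (1969), in the form we need.

**Lemma A.4.** *Let $U,U',\Lambda$ be independent. Let $s=s(U)$ and $t=t(U')$ take values in $[0,1]$, with means $p$ and $q$. Let $\alpha=\alpha(U,\Lambda)$ and $\beta=\beta(U',\Lambda)$ take values in $[-1,1]$. Then*
$$\mathrm E[\alpha\beta(1-2st)]\le1-2\min(p,1-p)\min(q,1-q). \tag{5}$$

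**Proof.** Put $\alpha_1:=\mathrm E[\alpha s\mid\Lambda]$ and $\alpha_0:=\mathrm E[\alpha(1-s)\mid\Lambda]$. Then $|\alpha_i|\le p_i$, where $p_1=p$ and $p_0=1-p$. Define $\beta_j$ and $q_j$ likewise. Given $\Lambda$, the expectation in (5) equals
$$\alpha_0\beta_0+\alpha_0\beta_1+\alpha_1\beta_0-\alpha_1\beta_1 .$$
This multilinear expression is maximized at some $\alpha_i=\pm p_i$, $\beta_j=\pm q_j$. There its four terms are $\pm p_iq_j$, with an odd number of minus signs, and $\sum p_iq_j=1$. ∎

**Lemma A.5.** *If $G$ has a Bell path, there is a distribution $Q$ in $\overline{\mathcal P^0_{\rm AMP}(G)}$ but not in $\overline{\mathcal S(\mathcal K_{\rm AMP}(G))}$. If the path is a single line, then $Q\in\overline{\mathcal P^+_{\rm AMP}(G)}$.*

**Proof.** Let the path be $a=v_0-\cdots-v_\ell=b$, in the component $\tau$, with cones $K=\mathrm{De}(\kappa)$ and $L=\mathrm{De}(\lambda)$. Both cones meet $\tau$ and neither contains it. So $\kappa,\lambda,\tau$ are distinct, and $\kappa$ and $\lambda$ precede $\tau$.

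*Construction.* Let $s,t,r$ be independent fair bits, and let $\oplus$ be addition modulo 2. Define $Y_v$ to be the following record:

- it contains $s$ if $v\in K$, and $t$ if $v\in L$;
- it contains $r$ if $v=a$, and $r\oplus st$ if $v\in\{v_1,\dots,v_\ell\}$.

Let $Q$ be the distribution obtained by mapping each finite state space one-to-one into $[0,1)$.

*The AMP property.* Each vertex of $K\setminus\kappa$ has a parent in $K$, and similarly for $L$. Outside $\kappa,\lambda,\tau$, therefore, $Y_v$ is a function of $Y_{\mathrm{pa}(v)}$, and (A1) and (A2) are immediate.

For $\sigma\subseteq\kappa$, the vector $Y_\sigma$ is a function of $Y_{\mathrm{pa}(\sigma)}$ and $s$, and $s$ is independent of the past. This gives (A1). Given the past, any one coordinate determines $Y_\kappa$. A set separating two nonempty sets in the connected graph $G_\kappa$ is nonempty, so (A2) holds. The component $\lambda$ is treated in the same way.

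For $\sigma\subseteq\tau$, note that each of $r$ and $r\oplus st$ is independent of the past. There are three cases.

1. If $\sigma$ meets both cones, $Y_{\mathrm{pa}(\sigma)}$ determines $s$ and $t$. So $Y_\sigma$ is a function of $Y_{\mathrm{pa}(\sigma)}$ and $r$.
2. If $\sigma$ misses $L$, it meets the path at most in $a$, and the same conclusion holds.
3. If $\sigma$ misses $K$, it meets the path at most in $b$. So $Y_\sigma$ is a function of $Y_{\mathrm{pa}(\sigma)}$ and $r\oplus st$.

Thus (A1) holds. Given the past, the coordinates of $\tau$ off the path are constant, and each coordinate on the path determines $Y_\tau$. If $S$ separates $A$ from $B$, then either one of $A,B$ misses the path or $S$ meets it. In both cases (A2) holds. Lemma A.1 now gives $Q\in\overline{\mathcal P^0_{\rm AMP}(G)}$.

*Positivity when $\ell=1$.* Replace the records of $s$ and $t$ by independent binary noisy copy fields $Z_{\cdot,K}$ and $Z_{\cdot,L}$, as in Lemma A.2. Choose parents $u\in K$ of $a$ and $w\in L$ of $b$. Let $a$ record $r$, and let $b$ record $r\oplus Z_{u,K}Z_{w,L}\oplus\eta$, where $\eta$ is an independent bit with mean $\epsilon$.

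Within each component the three kinds of record are independent given the past. The last kind lives on the line $a-b$. Each of its two bits alone is fair given the past, and their joint conditional distribution depends only on $u$ and $w$. So (A1) and (A2) hold. The mass function is positive and converges to that of $Y$ as $\epsilon\to0$. Apply Lemma A.1.

*Exclusion from the source model.* Choose continuous functions $s_v$ ($v\in K$) and $t_v$ ($v\in L$) with values in $[0,1]$, and $\alpha,\beta$ with values in $[-1,1]$, such that under $Q$
$$s_v(X_v)=s,\qquad t_v(X_v)=t,\qquad \alpha(X_a)=(-1)^r,\qquad \beta(X_b)=(-1)^{r\oplus st}.$$
Then
$$\mathrm E_Q\big[\alpha(X_a)\beta(X_b)\big(1-2s_v(X_v)t_w(X_w)\big)\big]=1\qquad(v\in K,\ w\in L). \tag{6}$$

Suppose that a sequence in $\mathcal S(\mathcal K_{\rm AMP}(G))$ converges to $Q$, and represent each term as in Definition 3.2. Put $\hat s:=s_a(X_a)$, and let $\mathrm E_v$ be conditional expectation given the sources of the cones containing $v$. These operators are contractions on $L^1$. Since the sources are independent and $K$ is the only cone containing $K$, their product over $v\in K$ is $\mathrm E[\,\cdot\mid U_K]$. Therefore, along the sequence,
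$$\|\hat s-\mathrm E[\hat s\mid U_K]\|_1\le\sum_{v\in K}\|\hat s-\mathrm E_v\hat s\|_1\le2\sum_{v\in K}\|\hat s-s_v(X_v)\|_1\to0 .$$
In the same way $\hat t:=t_b(X_b)$ approaches $\mathrm E[\hat t\mid U_L]$.

Because $a\notin L$ and $b\notin K$, Lemma A.4 applies to $\alpha(X_a)$, $\beta(X_b)$, $\mathrm E[\hat s\mid U_K]$, and $\mathrm E[\hat t\mid U_L]$. Here $U=U_K$, $U'=U_L$, and $\Lambda$ consists of the remaining sources. By (6) the left side of (5) tends to $1$, while the right side tends to $1/2$. This is a contradiction. ∎

**Proof of Theorem 4.2.** (i) ⇒ (ii). In each component $\tau_k$ proceed as follows, starting with $T=\tau_k$. Choose a least vertex $v$ of $T$, which exists by Lemma 2.1, and put $T_v:=T$. Then repeat within each connected component of $T\setminus\{v\}$. Order $V$ by chain components, and within each of them in the order of choice.

Let $\Pi_v:=\{u\ne v\mid v\in T_u\}$. By induction on the construction:

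- the vertices of $\Pi_v$ precede $v$, and those of $T_v\setminus\{v\}$ follow it;
- every line leaving $T_v$ ends in $\Pi_v$;
- $F(u)\subseteq F(v)$ for all $u\in\Pi_v$.

Let $D$ be the ADG in which $v$ has the parent set
$$D_v:=\Pi_v\cup\mathrm{pa}_G(\Pi_v\cup\{v\}).$$
In $G_{\tau_k}$, the set $\Pi_v$ separates $v$ from the other earlier vertices of $\tau_k$. By (A2), the conditional distribution of $X_v$ given all earlier variables thus depends only on $\Pi_v\cup V_k$. By (A1) with $\sigma=\Pi_v\cup\{v\}$, it depends only on $D_v$. Hence $\mathcal P_{\rm AMP}(G)\subseteq\mathcal P(D)$.

Every $u\in D_v$ satisfies $F(u)\subseteq F(v)$. A cone of $G$ containing a vertex therefore contains all its descendants in $D$. By Theorems 3.1(i) and 4.1(i),
$$\overline{\mathcal P(D)}\subseteq\overline{\mathcal S(\mathcal K_{\rm AMP}(G))}\subseteq\overline{\mathcal P^+_{\rm AMP}(G)}\subseteq\overline{\mathcal P_{\rm AMP}(G)}\subseteq\overline{\mathcal P(D)}.$$
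This proves (ii) and the asserted equalities in (3).

The implications (ii) ⇒ (iii) ⇒ (iv) are immediate.

(iv) ⇒ (i). Let $\mathcal H$ be one of $\mathcal P_{\rm AMP}(G)$, $\mathcal P^0_{\rm AMP}(G)$, $\mathcal P^+_{\rm AMP}(G)$, and suppose that (iv) holds for $\mathcal H$. Marginalization is continuous. By Theorem 3.1(i), therefore, $\overline{\mathcal H}=\overline{\mathcal S(\mathcal K')}$, where $\mathcal K'$ consists of the nonempty sets $K\cap V$ with $K\in\mathcal K_{\rm LWF}(H)$.

By Lemma A.3, the maximal members of $\mathcal K'$ are the cones of $G$. Hence $\overline{\mathcal H}=\overline{\mathcal S(\mathcal K_{\rm AMP}(G))}$. Lemma A.5 now excludes all Bell paths for the first two choices of $\mathcal H$, and Bell paths of length one for the third. ∎

### A.4 Instruments and positivity

**Proof of Theorem 4.3.** (i) The members of $\mathcal K_{\rm LWF}(G^*)$ are the sets $\{v'\}\cup\mathrm{Po}_G(v)$. Apply Theorem 3.1(ii).

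(ii) *Sufficiency.* The graphs $G^*$ and $H^*$ have the same lines, the same sets $\mathrm{An}(v)$, and the same admissible numberings of their components. Let $X$ be AMP Markov for $G^*$, and put $Y_v:=X_{\mathrm{An}(v)}$. The vectors $Y_{V_k}$ and $X_{V_k}$ determine each other.

For $\sigma\subseteq\tau_k$, the $Y$-values of the $H^*$-parents of $\sigma$ determine $X_{\mathrm{An}(\sigma)\setminus\sigma}$. This vector includes the $X$-values of the $G^*$-parents of $\sigma$, and together with $X_\sigma$ it determines $Y_\sigma$. So $Y$ satisfies (A1) for $H^*$. Given the past, $Y_v$ is a one-to-one function of $X_v$, so $Y$ satisfies (A2).

By Lemma A.1, the distribution of $X$ lies in $\overline{\mathcal P_{\rm AMP}(H^*)}$. The reverse inclusion follows by symmetry.

*Necessity.* By Lemma A.3, $C_{\{u',v\}}\in\overline{\mathcal P_{\rm AMP}(G^*)}$ iff $u\ll v$. So weak equivalence forces the relations $\ll$ to agree.

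Suppose next that $a-b$ is a line of $G$ but not of $H$. Then $a$ and $b$ are incomparable under $\ll$, and $a-b$ is a Bell path of $G^*$ for the cones $\mathrm{De}(a')$ and $\mathrm{De}(b')$. Let $Q\in\overline{\mathcal P_{\rm AMP}(G^*)}$ be the distribution constructed in Lemma A.5.

Now let $X$ be AMP Markov for $H^*$, and let $R$ be the complement of $\mathrm{De}(a')\cup\mathrm{De}(b')$. The sets $R$, $R\cup\{a',a\}$, and $R\cup\{b',b\}$ are ancestral. Generate the variables in $R\cup\{a',a,b',b\}$ component by component. Begin with the independent variables $X_{a'}$ and $X_{b'}$, and within each component take the vertices of $R$ first.

By (A1), the conditional distribution of each block $R\cap\tau_k$ depends only on earlier variables in $R$. By (A1) with $\sigma=(R\cap\tau_k)\cup\{a\}$, that of $a\in\tau_k$ depends only on $a'$ and earlier variables in $R$, and similarly for $b$. This remains true when $a$ and $b$ share a component $\tau_k$. In that case $\tau_k\setminus\{a,b\}\subseteq R$, and (A2) gives $a\perp\!\!\!\perp b\mid(\tau_k\setminus\{a,b\})\cup V_k$.

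Thus $X_a$ is generated from $(X_{a'},\Lambda)$ and $X_b$ from $(X_{b'},\Lambda)$, where $X_{a'},X_{b'},\Lambda$ are independent. Inequality (5) therefore holds for $\alpha(X_a)$, $\beta(X_b)$, $s_{a'}(X_{a'})$, and $t_{b'}(X_{b'})$. By continuity it holds throughout $\overline{\mathcal P_{\rm AMP}(H^*)}$. By (6), $Q$ violates it, so the two closures differ. ∎

**Proof of Theorem 4.4.** By (3) and Lemma A.5, it suffices to show that every $P\in\mathcal P^+_{\rm AMP}(G_1)$ belongs to $\mathcal S(\mathcal K_{\rm AMP}(G_1))$.

We have $X_1\perp\!\!\!\perp X_2$. By (A2), and by (A1) for $\{5\}$, $\{4,5\}$, and $\{5,6\}$, the conditional distribution of $(X_4,X_5,X_6)$ given $(x_1,x_2,x_3)$ has the form
$$\mu(dx_5\mid x_3)\,\nu(dx_4\mid x_5,x_1,x_3)\,\nu'(dx_6\mid x_5,x_2,x_3). \tag{7}$$
By (A1) for $\{4,6\}$, the $(x_4,x_6)$-marginal of (7) equals a kernel $q(\cdot\mid x_1,x_2)$ for $P$-almost every $(x_1,x_2,x_3)$. By positivity this holds Lebesgue almost everywhere. Fubini's theorem then supplies a fixed $z$ such that it holds at $x_3=z$ for almost every $(x_1,x_2)$.

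Generate $X_1$ and $X_2$ from the sources of the cones $\{1,3,4,5\}$ and $\{2,3,5,6\}$, respectively. Using the source of $\{4,5,6\}$, draw $Z\sim\mu(\cdot\mid z)$ and then, conditionally independently,
$$X_4\sim\nu(\cdot\mid Z,X_1,z),\qquad X_6\sim\nu'(\cdot\mid Z,X_2,z).$$
The pair $(X_4,X_6)$ has conditional distribution $q(\cdot\mid X_1,X_2)$.

Next draw $X_3$ from its conditional distribution under $P$ given $(X_1,X_2)$, using fresh randomness from the first source. Since $(4,6)\perp\!\!\!\perp3\mid1,2$ under $P$, these five variables have the correct joint distribution. Finally, vertex $5$ lies in all three cones, so $X_5$ may be drawn from its conditional distribution given the other five. Each variable uses only the sources of cones that contain it. ∎

## References

Andersson, S. A., D. Madigan, and M. D. Perlman (1996). An alternative Markov property for chain graphs. *Proc. Twelfth Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.3553.

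Andersson, S. A., D. Madigan, and M. D. Perlman (2001). Alternative Markov properties for chain graphs. *Scand. J. Statist.* 28, 33–85.

Beigi, S. and M.-O. Renou (2022). Covariance decomposition as a universal limit on correlations in networks. *IEEE Trans. Inform. Theory* 68, 384–394.

Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* 1, 195–200.

Boeken, P., E. Skapinakis, K. Genin, and J. M. Mooij (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Clauser, J. F., M. A. Horne, A. Shimony, and R. A. Holt (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23, 880–884.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Statist.* 43, 625–648.

Evans, R. J. (2023). Latent-free equivalent mDAGs. *Algebraic Statistics* 14. arXiv:2209.06534.

Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. *New J. Phys.* 14, 103001.

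Fritz, T. (2016). Beyond Bell's theorem II: scenarios with arbitrary causal structure. *Comm. Math. Phys.* 341, 391–434.

Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist.* 17, 333–353.

Geiger, D., C. Meek, and B. Sturmfels (2006). On the toric algebra of graphical models. *Ann. Statist.* 34, 1463–1492.

Henson, J., R. Lal, and M. F. Pusey (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.* 16, 113043.

Kela, A., K. von Prillwitz, J. Åberg, R. Chaves, and D. Gross (2020). Semidefinite tests for latent causal structures. *IEEE Trans. Inform. Theory* 66, 339–349.

Lauritzen, S. L., A. P. Dawid, B. N. Larsen, and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20, 491–505.

Lauritzen, S. L. and N. Wermuth (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* 17, 31–57.

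Peña, J. M. (2013). Error AMP chain graphs. arXiv:1306.6843.

Popescu, S. and D. Rohrlich (1994). Quantum nonlocality as an axiom. *Found. Phys.* 24, 379–385.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Sonntag, D. and J. M. Peña (2015). Chain graph interpretations and their relations revisited. *Internat. J. Approx. Reason.* 58, 39–56.
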